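# Superposition of plane waves with prescribed wavevectors: when do the depths add up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the landscapes $\mathcal H(x)=\frac\mu2|x|^2+\sum_{l=1}^M\phi_l(k_l\cdot x)$, $x\in\mathbb R^N$, and ask how deep the global minimum can be made by choosing the unit wavevectors $k_l$. The waves $\phi_l$ are independent stationary $C^2$ processes whose height and slope have a square-integrable bound. For all $N$, $M$ and $k_l$, we prove that the mean ground-state energy is at least the sum of those of the separate waves. Once decoupled waves are discarded, equality holds exactly when $\mathcal H$ is almost surely convex. For identically distributed waves and $M\to\infty$, equality to leading order extends beyond convexity. If the Gram matrix of the wavevectors has bounded norm and vanishing off-diagonal entries, it holds if and only if $\kappa\sigma^2\le1$. Here $\kappa$, assumed positive, measures the squared overlaps of the wavevectors, and $\sigma^2$ is an explicit average over the curvature of one wave. When $M/N\to\alpha>1$, some choice of wavevectors attains the bound to leading order if and only if $(\alpha-1)\sigma^2\le1$. For independent isotropic wavevectors the bound is the replica-symmetric energy, which is exact if and only if $\alpha\sigma^2\le1$.

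## I. INTRODUCTION

The ground-state energy of a high-dimensional random landscape is usually computed by averaging over a random interaction matrix. Much less is known when that matrix is prescribed and the landscape is not convex. In this article we treat a family of landscapes in which the matrix can be prescribed, and even optimised.

The family was introduced by Lacroix-A-Chez-Toine and Fyodorov [1], following [2]:
$$
\mathcal H(x)=\frac\mu2|x|^2+\sum_{l=1}^M\phi_l(k_l\cdot x),\qquad x\in\mathbb R^N,\quad\mu>0. \tag{1}
$$
The $\phi_l$ are independent *waves*. By a wave we mean a stationary process on $\mathbb R$ with $C^2$ paths such that
$$
\Gamma=\sup_z\big(|\phi(z)|+|\phi'(z)|\big)\quad\text{satisfies}\quad\mathbb E\,\Gamma^2<\infty. \tag{2}
$$
Two examples may be kept in mind.

1. The Gaussian wave $u\cos z+v\sin z$, with $u,v$ independent standard normal variables.
2. A periodic $C^2$ profile with a uniform random phase, such as $\cos(z+\theta)$. The profile itself may be random, subject to (2).

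Gaussian processes with continuous spectrum have unbounded paths and are not covered.

In [1] the wavevectors are random. Here, unless stated otherwise, they are deterministic unit vectors. A single wave has the mean ground-state energy
$$
\epsilon(\phi)=\mathbb E\min_z\Big[\frac\mu2z^2+\phi(z)\Big],
$$
and these energies add when the wavevectors are orthogonal. For $M>N$ orthogonality is impossible. *Can some arrangement of the wavevectors give a deeper minimum than this sum? If not, how many waves can be placed in $\mathbb R^N$ before their depths stop adding up?* Both questions concern the **defect**
$$
\Delta=\mathbb E\min_x\mathcal H(x)-\sum_{l=1}^M\epsilon(\phi_l). \tag{3}
$$
They are suggested by the replica-symmetric (RS) energy found in [1], which is just $M\epsilon(\phi)$, as though the waves did not interact.

Let us recall the closest earlier work. For random wavevectors, [1] locates the de Almeida–Thouless (AT) instability [3] of the RS solution by the replica method, and allows for a discontinuous transition that would precede it. Whether the AT condition marks the true end of an RS phase depends on the model. It does in the Sherrington–Kirkpatrick model [4, 5], but not in general mixed $p$-spin models [6]. For non-convex sums of ridge functions with Gaussian vectors, RS formulas have been proved under additional conditions, by Gaussian comparison and message passing [7] and by the Kac–Rice method [8]. Variational formulas for spherical perceptrons with random patterns, including bi-orthogonally invariant ones, are given in [9].

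These works all use the randomness of the matrix. For deterministic or nearly deterministic matrices satisfying delocalisation conditions, universality is known for convex regression [10] and for first-order algorithms [11], and RS free energies are known at high temperature [12]. Our results concern non-convex ground states and reach the exact threshold. The lower bound on the energy needs no assumption on the matrix, and the matching upper bound needs only bounded norm and small off-diagonal entries. The stationarity of the waves takes over the role of Gaussian comparison.

The article is organised as follows. Section II states the results. Section III proves that $\Delta\ge0$. Section IV constructs nearly optimal configurations up to the threshold, and Section V shows that the bound is not attained beyond it. Section VI concludes, and two appendices contain technical details.

## II. SUMMARY OF THE MAIN RESULTS

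### A. Results at finite $N$ and $M$

**Proposition 1 (superposition inequality).** *Let $\phi_1,\dots,\phi_M$ be independent waves, not necessarily with the same law, and let $k_1,\dots,k_M$ be any unit vectors in $\mathbb R^N$. Then*
$$
\mathbb E\min_x\mathcal H(x)\ \ge\ \sum_{l=1}^M\epsilon(\phi_l),
$$
*and removing a wave never increases $\Delta$. If no $\phi_l$ is almost surely constant and no $k_l$ is orthogonal to all the others, then $\Delta=0$ if and only if $\mathcal H$ is almost surely convex.*

The waves excluded in the last sentence decouple, and can be removed without changing $\Delta$. Wavevectors of other lengths are covered by rescaling the arguments of the $\phi_l$.

### B. Results for many waves

From now on in this section, $\mu$ is fixed and the waves are independent copies of a fixed wave $\phi$. Let $P_0$ be the law of the curvature $\phi''(0)$, and put
$$
\sigma^2=\int\frac{t^2}{\mu(\mu+t)}\,dP_0(t)\in[0,\infty], \tag{4}
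$$
where the integrand is $+\infty$ for $t\le-\mu$.

Consider a sequence of families of unit wavevectors with $M\to\infty$. Write
$$
G_{lm}=k_l\cdot k_m,\qquad A=G-\mathbb I,\qquad B_{lm}=A_{lm}^2 .
$$
When the operator norms $\|G\|$ are bounded, let $\kappa\ge0$ be the least number such that
$$
\max_{c\in[0,1]^M}\big(c^TBc-\kappa|c|^2\big)=o(M). \tag{5}
$$
If the row sums $\kappa_l=\sum_{m\ne l}(k_l\cdot k_m)^2$ converge uniformly to a common limit, then $\kappa$ is that limit (Appendix B).

**Proposition 2.** *Suppose that $\sup\|G\|<\infty$ and $\kappa>0$.*

*(i) If $\Delta=o(M)$, then $\kappa\sigma^2\le1$.*

*(ii) If $\kappa\sigma^2\le1$ and $\max_{l\ne m}|k_l\cdot k_m|\to0$, then $\Delta=o(M)$.*

No limiting spectrum is assumed, and the overlaps in (ii) may vanish arbitrarily slowly.

### C. Optimal and random wavevectors

**Proposition 3.** *Let $M/N\to\alpha\in(1,\infty)$, and let $\Delta_{\rm opt}$ be the infimum of $\Delta$ over all families of $M$ unit vectors in $\mathbb R^N$. If $(\alpha-1)\sigma^2\le1$, then $\Delta_{\rm opt}/M\to0$. Otherwise $\liminf\Delta_{\rm opt}/M>0$.*

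Thus, to leading order, $\mathbb R^N$ accommodates $(1+\sigma^{-2})N$ waves without loss of depth, and no more.

**Proposition 4.** *Let $M/N\to\alpha\in(0,\infty)$. Let the $k_l$ be independent of each other and of the waves, and either uniform on the unit sphere or centred Gaussian with covariance $\mathbb I/N$. If $\alpha\sigma^2\le1$, then*
$$
\lim\frac1N\,\mathbb E\min\mathcal H=\alpha\,\epsilon(\phi).
$$
*Otherwise $\liminf N^{-1}\mathbb E\min\mathcal H>\alpha\,\epsilon(\phi)$.*

The equation $\alpha\sigma^2=1$ is the one obtained in [1] for both the AT line and the trivialisation of the landscape. Proposition 4 shows that, for waves satisfying (2), no discontinuous transition in the ground-state energy precedes that line. If the support of $P_0$ is unbounded below, as for the Gaussian wave, the RS energy is incorrect for every $\mu$ and $\alpha$, as predicted in [1].

**Remark.** For $\phi(z)=\cos(z+\theta)$ and $\mu>1$ one has $\epsilon(\phi)=-1/(4\mu)$ and $\sigma^2=\mu/\sqrt{\mu^2-1}-1$. For $\mu\le1$ one has $\sigma^2=\infty$. The criterion of Proposition 2 becomes $\mu\ge(1+\kappa)/\sqrt{1+2\kappa}$. With $M=2N$ this gives the following thresholds.

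| Wavevectors | $\kappa$ | Mean energy per wave tends to $\epsilon(\phi)$ iff |
|---|---|---|
| coordinate basis and a normalised Hadamard basis | $1$ | $\mu\ge2/\sqrt3$ (optimal) |
| independent and uniform | $2$ | $\mu\ge3/\sqrt5$ |
| coordinate basis taken twice | $1$ | $\mu\ge2$ |

The last line follows from Proposition 1, applied to each coordinate. The first and last lines have the same spectrum of $G$, and both landscapes are almost surely convex only for $\mu\ge2$. The condition on the overlaps in Proposition 2(ii) therefore cannot be dropped.

## III. DERIVATION OF THE SUPERPOSITION INEQUALITY

Dividing $\mathcal H$ by $\mu$, we set $\mu=1$ in all proofs.

The bound $\Gamma_l$ of each wave is invariant under shifts. Conditioning on the integer parts of the $\Gamma_l$ therefore leaves the waves independent and stationary, and $\Delta$ is the average of the conditional defects. Until the last paragraph of this section we may thus assume that the $\Gamma_l$ are bounded by a constant.

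### A. Stationary fields and the one-dimensional problem

Let $\omega=(\omega_1,\dots,\omega_M)$ denote the paths of the waves, and let $\tau_x$ shift each $\omega_l$ by $k_l\cdot x$. We use three kinds of bounded measurable functions, each Lipschitz in its spatial variable uniformly in $\omega$.

- A *field* satisfies $F(x,\omega)=F(0,\tau_x\omega)$ for $x\in\mathbb R^N$. We put $\mathcal E(F)=\mathbb E\min_x[\frac12|x|^2+F(x)]$.
- A *line field* in direction $k_l$ satisfies $U(z,\omega)=U(0,\tau_{zk_l}\omega)$ for $z\in\mathbb R$. We define $\epsilon(U)$ as for a wave.
- A *profile* $\psi_l$ is a line field in direction $k_l$ that depends only on $\omega_l$. We write $\Delta(\psi)$ for the defect of a family of profiles.

For a field $F$, define $\hat F$ by requiring that $\frac12|x|^2+\hat F$ be the convex envelope of $\frac12|x|^2+F$. Explicitly,
$$
\hat F(x)=\inf_\nu\int\Big[F(x+\xi)+\tfrac12|\xi|^2\Big]d\nu(\xi), \tag{6}
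$$
where $\nu$ ranges over centred probability measures. Hence $\hat F$ is a field, $\hat F\le F$, and $\mathcal E(\hat F)=\mathcal E(F)$. The same applies to line fields and profiles. In particular,
$$
\Delta(\hat\psi)\le\Delta(\psi). \tag{7}
$$

Fix a direction $k_l$. Let $\mathcal C$ be the convex set of line fields $\Phi$ for which $\frac12z^2+\Phi$ is almost surely convex. Write $\langle f,g\rangle=\mathbb E\int_0^1fg\,dz$, with norm $\|\cdot\|$.

The next lemma is a stationary version of a classical fact: differentiating a convex envelope gives the $L^2$ projection onto monotone functions [13, Theorem 3.1].

**Lemma 1.** *For every line field $U$,*
$$
\epsilon(U)=\mathbb EU(0)+\min_{\Phi\in\mathcal C}\Big[\tfrac12\|\Phi'\|^2-\langle U',\Phi'\rangle\Big]. \tag{8}
$$
*In particular,*
$$
\epsilon(U)\ge\mathbb EU(0)-\tfrac12\|U'\|^2,\qquad\text{with equality if }U\in\mathcal C. \tag{9}
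$$

*Proof.* Take $\Phi\in\mathcal C$, and let $z(h)$ minimise $\frac12(z-h)^2+\Phi(z)$. The minimiser is unique for all but countably many $h$. The pairs $(z,h)$ with $h\in\partial(\frac12z^2+\Phi)(z)$ form a monotone curve. On it, $y=h-z$ is bounded and equals $\Phi'(z)$ for almost every $z$.

Along this curve $dh=dz+dy$. Moreover $\int\frac12y^2dy=O(1)$ and $\int U\,dy=-\int U'y\,dz+O(1)$. Therefore
$$
\int_0^R\Big[\tfrac12(z(h)-h)^2+U(z(h))\Big]dh=\int_0^R\Big[\tfrac12\Phi'^2+U-U'\Phi'\Big]dz+O(1),
$$
uniformly in $R$ and $\omega$.

The integrand on the left is at least $\min_z[\frac12(z-h)^2+U(z)]$, whose mean is $\epsilon(U)$ by stationarity. If $\Phi=\hat U$, every minimiser for $U$ is also one for $\Phi$, so equality holds whenever $z(h)$ is unique. Take expectations, divide by $R$, and let $R\to\infty$ to get (8). Completing the square gives (9). ∎

### B. Averaging over one wave

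Let $\mathbb E_l$ denote the average over $\omega_l$, and let $S_l^y$ shift $\omega_l$ alone by $y$. For $a_l\in[0,1]$ and a symmetric probability measure $\chi$ on $\mathbb R$, put
$$
\mathcal M_l=a_l\int S_l^y\,d\chi(y)+(1-a_l)\,\mathbb E_l . \tag{10}
$$
By stationarity, $\mathcal M_l$ preserves fields, line fields, means and the set $\mathcal C$. It commutes with $\partial_z$ and is a self-adjoint contraction for $\langle\cdot,\cdot\rangle$.

**Lemma 2.** *For every field $F$ and every profile $\psi=\psi_l\in\mathcal C$,*
$$
\mathcal E\big(\mathcal M_lF+\psi(k_l\cdot x)\big)-\epsilon(\psi)\ \ge\ \mathcal E\big(F+(\mathcal M_l\psi)(k_l\cdot x)\big)-\epsilon(\mathcal M_l\psi). \tag{11}
$$

*Proof.* Minimise first over the directions orthogonal to $k_l$. This defines the line field
$$
W(z)=\min_{y\perp k_l}\Big[\tfrac12|y|^2+F(zk_l+y)\Big]. \tag{12}
$$
By (8) and (9), the right side of (11) equals
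$$
\epsilon(W+\mathcal M_l\psi)-\epsilon(\mathcal M_l\psi)=\mathbb EW(0)+\min_{\Psi\in\mathcal C}\Big[\tfrac12\|\Psi'-\mathcal M_l\psi'\|^2-\langle W',\Psi'\rangle\Big].
$$
The minimum of an average is at least the average of the minima. So the left side of (11) is at least
$$
\epsilon(\mathcal M_lW+\psi)-\epsilon(\psi)=\mathbb EW(0)+\min_{\Phi\in\mathcal C}\Big[\tfrac12\|\Phi'-\psi'\|^2-\langle W',\mathcal M_l\Phi'\rangle\Big].
$$
Given $\Phi$, choose $\Psi=\mathcal M_l\Phi$ and use that $\mathcal M_l$ is a contraction. ∎

Apply the lemma with $\mathcal M_l=\mathbb E_l$, with $\psi=\hat\phi_l$, and with $F$ the sum of the other waves. Then $\mathcal M_lF=F$ and $\mathcal M_l\psi$ is constant, so
$$
\mathcal E\big(F+\phi_l(k_l\cdot x)\big)\ge\mathcal E\big(F+\hat\phi_l(k_l\cdot x)\big)\ge\mathcal E(F)+\epsilon(\phi_l).
$$
Removing a wave thus never increases $\Delta$, and removing all of them gives $\Delta\ge0$. This proves the first part of Proposition 1. The argument applies to arbitrary profiles.

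### C. The landscape seen from its minimum

Let $x_*$ be the lexicographically first global minimiser. The next lemma says that, when the defect is small, $x_*$ stays close to the convex envelope even after waves are deleted or resampled.

**Lemma 3.** *Consider the landscape with profiles $\psi_l\in\mathcal C$, and let $a\in[0,1]$. Obtain $\tilde\omega$ from $\tau_{x_*}\omega$ by replacing each coordinate, independently with probability $1-a$, by a fresh sample. For $J\subset\{1,\dots,M\}$ put $V_J(x)=a\sum_{l\in J}\psi_l(k_l\cdot x)$. Then*
$$
\mathbb E\big[(V_J-\hat V_J)(0,\tilde\omega)\big]\le\Delta(\psi). \tag{13}
$$

*Proof.* Put
$$
\mathcal D(F;\psi)=\mathcal E\Big(F+\sum_l\psi_l(k_l\cdot x)\Big)-\sum_l\epsilon(\psi_l),\qquad\mathcal M=\prod_l\mathcal M_l .
$$
Each $\mathcal M_l$ fixes the profiles with other indices. Applying Lemma 2 once for each $l$ therefore gives, for any operators of the form (10),
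$$
\mathcal D(\mathcal MF;\psi)\ge\mathcal D(F;\mathcal M\psi). \tag{14}
$$
Choose $\chi=\delta_0$, $a_l=a\mathbf 1_{l\in J}$ and $F=\hat V_J-V_J$. Since $\mathcal E(\hat V_J)=\mathcal E(V_J)$, the right side of (14) equals $\Delta(\mathcal M\psi)\ge0$. Using $x_*$ as a trial point, the left side is at most
$$
\Delta(\psi)+\mathbb E(\mathcal MF)(0,\tau_{x_*}\omega)=\Delta(\psi)+\mathbb EF(0,\tilde\omega).\qquad∎
$$

We also need a one-sided form of the Kac–Rice identity of [1].

**Lemma 4.** *For identically distributed waves, the law of $t=(\phi_l''(k_l\cdot x_*))_{l\le M}$ has a density with respect to $P_0^{\otimes M}$, bounded by $|\det(\mathbb I+\sum_lt_lk_lk_l^T)|$.*

*Proof.* Let $V$ be the sum of the waves, and $t(x)$ the vector of their curvatures at $x$. The point $x(h)=h+x_*(\tau_h\omega)$ solves $x+\nabla V(x)=h$, so it lies within a constant distance $c$ of $h$. For $f\ge0$, the area formula gives
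$$
\int_{|h|\le R}f\big(t(x(h))\big)\,dh\le\int_{|x|\le R+c}f(t(x))\,\big|\det(\mathbb I+\nabla^2V(x))\big|\,dx .
$$
By stationarity, both integrands have constant means. Divide by the volume and let $R\to\infty$. The resulting inequality holds for each value of the conditioning on the $\Gamma_l$, and we average over that conditioning. ∎

### D. The case of equality

Suppose that $\mathcal H$ is almost surely convex. Define $W$ by (12), with $l=M$ and with $F$ the sum of the other waves. Partial minimisation preserves convexity, so $W+\phi_M\in\mathcal C$. Averaging over $\omega_M$, or over the other coordinates, gives $W\in\mathcal C$ and $\phi_M\in\mathcal C$.

By independence, $\langle W',\phi_M'\rangle=0$. Hence (9) yields $\epsilon(W+\phi_M)=\epsilon(W)+\epsilon(\phi_M)$, so removing the last wave leaves $\Delta$ unchanged. Since $\mathbb E_M\mathcal H$ is again convex, induction gives $\Delta=0$.

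Conversely, suppose that $\Delta=0$. Then $\Delta(\hat\phi)=0$ by (7). Apply Lemma 3 to $\hat\phi$ with $J=\{1,\dots,M\}$ and $a<1$. With positive probability all coordinates are resampled, so $V_J(0,\omega)=\hat V_J(0,\omega)$ almost surely. By stationarity and continuity, $V_J=\hat V_J$ everywhere. Letting $a\uparrow1$, we find that $\frac12|x|^2+\sum_l\hat\phi_l(k_l\cdot x)$ is almost surely convex.

This conclusion persists when the conditioning on the $\Gamma_l$ is removed. It remains to show that $\hat\phi_l=\phi_l$. Choose $m\ne l$ with $c=k_l\cdot k_m\ne0$. Averaging over the other waves and restricting to the line $x=zk_l$ shows that
$$
\tfrac12z^2+\hat\phi_l(z)+\hat\phi_m(cz)
$$
is almost surely convex. If $\hat\phi_l\ne\phi_l$ with positive probability, then $\frac12z^2+\hat\phi_l$ is affine on some fixed interval with positive probability. By independence, $\hat\phi_m$ is almost surely convex on a fixed interval, and by stationarity on all of $\mathbb R$. Being bounded, it is constant. The envelope $\frac12z^2+\hat\phi_m$ is then strictly convex, which forces $\phi_m=\hat\phi_m$ to be constant. This case was excluded, so Proposition 1 is proved. ∎

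## IV. CONSTRUCTION OF NEARLY OPTIMAL CONFIGURATIONS

In this section we prove Proposition 2(ii). As in [7], we match a lower bound by an iteration. Ours is a variant of the iterations of Bolthausen [14] and of Çakmak and Opper [15]. Stationarity allows us to analyse it with second moments alone.

Since $\sigma^2<\infty$, we have $\phi''\ge-1$. Replacing $\phi$ by $a\phi$ with $a<1$ changes $\Delta$ by at most $2(1-a)M\,\mathbb E\Gamma$. It multiplies $\sigma^2$ by at most $a$, because $1+at\ge a(1+t)$. We may therefore assume that
$$
\kappa\sigma^2<1,\qquad\inf_z\big(1+\phi''(z)\big)>0 .
$$

### A. Cavity fields

Let $u(h)=\min_z[\frac12(z-h)^2+\phi(z)]$, with minimiser $z(h)$. Put
$$
g(h)=u'(h)=h-z(h)=\phi'(z(h)).
$$
The process $g$ is stationary, with $|g|\le\Gamma$ and $\mathbb Eg(h)=0$. Its derivative is $\phi''/(1+\phi'')$ evaluated at $z(h)$. Lemma 4 with $N=M=1$ gives $\mathbb Eg'(0)^2\le\sigma^2$, and therefore
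$$
\mathbb E\big(g(h)-g(h')\big)^2\le\sigma^2(h-h')^2\qquad(h,h'\in\mathbb R). \tag{15}
$$

Call a square-integrable random vector $h\in\mathbb R^M$ a *cavity field* if each $h_l$ is a function of $(\omega_m)_{m\ne l}$. Let $g(h)=(g_l(h_l))_l$, where $g_l$ is built from $\phi_l$, and put $r=h+Ag(h)$.

At the point $x=-\sum_lg_l(h_l)k_l$ we have $k_l\cdot x=z_l(h_l)-r_l$ and $|x|^2=|g|^2+g\cdot(r-h)$. Hence
$$
\mathcal H(x)\le\sum_lu_l(h_l)-\tfrac12\,g\cdot h+\tfrac32\sum_l\Gamma_l|r_l| .
$$
Since $h_l$ is independent of $\phi_l$, stationarity gives $\mathbb Eu_l(h_l)=\epsilon(\phi)$ and $\mathbb E[g_l(h_l)h_l]=0$. Thus
$$
\Delta\le\tfrac32\big(M\,\mathbb E\Gamma^2\big)^{1/2}\big(\mathbb E|h+Ag(h)|^2\big)^{1/2}. \tag{16}
$$
It suffices to find cavity fields with a small residual $r$.

### B. Propagation of small influences

We use the orthogonal Hoeffding decomposition $Y=\sum_SY_S$ of a function of independent variables [16, Chapter 8]. With $D_n=1-\mathbb E_n$, the influences of $Y$ are
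$$
I_n(Y)=\mathbb E(D_nY)^2=\sum_{S\ni n}\mathbb EY_S^2,\qquad I(Y)=\sum_nI_n(Y)=\sum_S|S|\,\mathbb EY_S^2 .
$$
Equivalently, $2I_n(Y)$ is the mean square change of $Y$ when $\omega_n$ is resampled.

Call a sequence of random vectors $w\in\mathbb R^M$ *tame* if
$$
\sup_{M,l}I(w_l)<\infty\qquad\text{and}\qquad\max_{n\ne l}I_n(w_l)\to0 .
$$
Call it *centred* if $\mathbb E_lw_l=0$ for all $l$.

If $h$ is a tame cavity field, then $g(h)$ is centred and tame. Indeed, its $l$th entry has $I_l\le\mathbb E\Gamma^2$, and by (15) it has $I_n\le\sigma^2I_n(h_l)$ for $n\ne l$.

**Lemma 5.** *Under the assumptions of Proposition 2(ii), let $w$ be tame and centred, and put $q_l=\mathbb Ew_l^2$.*

*(a) $\sum_l|\mathbb E(Aw)_l^2-(Bq)_l|=o(M)$.*

*(b) For every $\delta>0$ there is a tame cavity field $h$ with $\mathbb E|h+Aw|^2\le\delta M$ for all large $M$.*

*Proof.* (a) Let $\Sigma_{mn}=\mathbb E[w_mw_n]$ for $m\ne n$, and $\Sigma_{mm}=0$. Since $w_m=D_mw_m$ and the $D_n$ are commuting projections,
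$$
\Sigma_{mn}=\mathbb E\big[(D_nw_m)(D_mw_n)\big].
$$
Hence $\|\Sigma\|_{\rm HS}^2\le\sum_{m\ne n}I_n(w_m)I_m(w_n)=o(M)$. The sum in (a) equals
$$
\sum_l|(A\Sigma A)_{ll}|\le\sqrt M\,\|A\|^2\|\Sigma\|_{\rm HS}=o(M).
$$

(b) Let $w^{\le d}$ retain the terms with $|S|\le d$, and put $y=-Aw^{\le d}$. Then
$$
\mathbb E|y+Aw|^2\le\frac{\|A\|^2}d\sum_mI(w_m)\le\frac{\delta M}2
$$
for a large $d$ independent of $M$.

Centring means that $(w_m)_S=0$ unless $m\in S$. So at most $d$ terms contribute to $(y_l)_S$, and Cauchy–Schwarz gives $\mathbb E(y_l)_S^2\le d\sum_mB_{lm}\mathbb E(w_m)_S^2$. Summing over $S\ni n$,
$$
I_n(y_l)\le d\sum_mB_{lm}I_n(w_m).
$$
The row sums of $B$ are at most $\|G\|$, so $I(y_l)$ is bounded. Also $\max_{l,n}I_n(y_l)\to0$: the term $m=n$ is small because $B_{ln}$ is, and the other terms are small because $w$ is tame.

Now put $h_l=\mathbb E_ly_l$. This is a tame cavity field, and $\mathbb E(h_l-y_l)^2=I_l(y_l)\to0$ uniformly in $l$. ∎

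### C. Convergence of the iteration

Fix $\delta\in(0,1)$ and start from $h^0=0$. Given $h^j$, put $g^j=g(h^j)$, and let $h^{j+1}$ be the cavity field given by Lemma 5(b) for $w=g^j$. Define
$$
q_l^j=\mathbb E\big(g_l^{j+1}-g_l^j\big)^2\le4\,\mathbb E\Gamma^2 .
$$
Below, the constants $C$ do not depend on $j$ or $\delta$. Each estimate holds once $M$ is large in terms of $j$ and $\delta$.

The vector $h^{j+2}-h^{j+1}$ differs from $-A(g^{j+1}-g^j)$ by a vector of mean square norm at most $4\delta M$. Lemma 5(a) and Cauchy–Schwarz give
$$
\sum_l\Big|\mathbb E\big(h_l^{j+2}-h_l^{j+1}\big)^2-(Bq^j)_l\Big|\le C\sqrt\delta\,M .
$$
By (15), the positive part of $q^{j+1}-\sigma^2Bq^j$ therefore has sum at most $C\sqrt\delta M$. Its entries are bounded, so its Euclidean norm is at most $C\delta^{1/4}\sqrt M$. Using (26) from Appendix B,
$$
|q^{j+1}|\le\kappa\sigma^2|q^j|+C\delta^{1/4}\sqrt M .
$$
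Since $\kappa\sigma^2<1$, some fixed $j=j(\delta)$ satisfies $|q^j|\le C\delta^{1/4}\sqrt M$. For this $j$,
$$
\mathbb E|h^{j+1}+Ag^{j+1}|^2\le2\delta M+2\|A\|^2\sqrt M\,|q^j|\le C\delta^{1/4}M .
$$
Insert this into (16), let $M\to\infty$, and then let $\delta\to0$. Together with $\Delta\ge0$, this proves Proposition 2(ii). ∎

## V. ANALYSIS BEYOND THE THRESHOLD

In this section we show that $\Delta=o(M)$ forces an inequality for the wavevectors alone. Lemma 4 bounds the relative entropy of the curvatures at the minimum by the logarithm of the Hessian determinant. Lemma 3 lets us expand that determinant, one wave at a time, into factors that are almost positive.

Call a wave *regular* if its paths are $C^3$ and, for some constant $L\ge1$,
$$
|\phi|,\ |\phi'|,\ |\phi''|,\ |\phi'''|\le L,\qquad1+\phi''\ge1/L .
$$
The following reduction is proved in Appendix A.

**Lemma 6.** *If $0<c<\sigma^2(\phi)$, there is a regular wave $\psi$ with $\sigma^2(\psi)>c$ such that $\Delta(\psi)\le\Delta(\phi)$ for every family of wavevectors.*

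The main step is the next lemma.

**Lemma 7.** *Let $\phi$ be regular with $\sigma^2>0$. There are $b_0,C>0$ with the following property. For any sequence of families of unit wavevectors with $\Delta=o(M)$, and any sequence of vectors $b\in[0,b_0]^M$,*
$$
\ln\det\Big(\mathbb I+\sum_lb_lk_lk_l^T\Big)\ge\sum_l\Big[b_l-\tfrac12(1+\sigma^{-2})b_l^2-Cb_l^3\Big]-o(M). \tag{17}
$$

We prove it in Sections V A–V D. No bound on $\|G\|$ is needed.

### A. The curvatures at the minimum

On the interval $\mathcal I=[-1+1/L,\,L]$, which supports $P_0$, define
$$
f_l(t)=1+b_l\Big(1+\frac1{\sigma^2}\,\frac t{1+t}\Big).
$$
Choose $b_0\le1$ so that $\frac12\le f_l\le2$. Stationarity gives $\int t\,dP_0=0$, and hence $\int\frac t{1+t}dP_0=-\sigma^2$. It follows that
$$
\int f_l\,dP_0=1,\qquad\int tf_l\,dP_0=b_l, \tag{18}
$$
$$
\int(1+t)\ln f_l\,dP_0=b_l-\tfrac12(1+\sigma^{-2})b_l^2+O(b_l^3). \tag{19}
$$

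Let $t_l=\phi_l''(k_l\cdot x_*)$, and consider the profiles $\theta_l=\ln f_l(\phi_l'')$. By stationarity, $-\langle\phi_l',\theta_l'\rangle=\mathbb E[\phi_l''(0)\theta_l(0)]$. So (9) gives, for $\lambda>0$,
$$
\epsilon(\phi_l+\lambda\theta_l)\ge\epsilon(\phi_l)+\lambda\int(1+t)\ln f_l\,dP_0-C\lambda^2 .
$$
Apply the superposition inequality to the profiles $\phi_l+\lambda\theta_l$, using $x_*$ as a trial point:
$$
\mathbb E\min\mathcal H+\lambda\sum_l\mathbb E\ln f_l(t_l)\ge\sum_l\epsilon(\phi_l+\lambda\theta_l).
$$
After division by $\lambda$, the error is $\Delta/\lambda+C\lambda M$. Letting $\lambda\to0$ slowly, we obtain
$$
\sum_l\mathbb E\ln f_l(t_l)\ge\sum_l\int(1+t)\ln f_l\,dP_0-o(M). \tag{20}
$$

### B. Partial Hessians have few negative directions

We may restrict to the span of the wavevectors. Put $Q=\sum_lk_lk_l^T$ and $v_l=Q^{-1/2}k_l$, so that
$$
\operatorname{Tr}Q=M,\qquad\sum_lv_lv_l^T=\mathbb I,\qquad|v_l|\le1 .
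$$
For $d\in\mathbb R^M$ let $X(d)=Q^{-1}+\sum_ld_lv_lv_l^T$. Then
$$
\det\Big(\mathbb I+\sum_ld_lk_lk_l^T\Big)=\det Q\,\det X(d).
$$

Fix $0<\eta\le1/(8L)$ and set $1-a=\eta/(2L)$. Until the end of Section V D, the terms $o(M)$ may depend on $\eta$. Take $\tilde\omega$ as in Lemma 3, and put $s_l=\tilde\omega_l''(0)$. Thus $s_l=t_l$ with probability $a$, and otherwise $s_l$ is a fresh sample from $P_0$.

For a set $J$, let $X_J=X(s\mathbf 1_J+b\mathbf 1_{J^c})$. Let $n_J$ be the number of its eigenvalues below $-\eta$. We claim that
$$
\max_J\mathbb E\,n_J=o(M). \tag{21}
$$

Since $b\ge0$, we have $X_J\succeq X(as\mathbf 1_J)-\frac\eta2\mathbb I$. So the spectral projection $\Pi$ of $X(as\mathbf 1_J)$ onto $(-\infty,-\eta/2)$ has rank at least $n_J$.

In (6), take for $\nu$ the law of $\xi=\rho\,Q^{-1/2}\Pi\gamma$, where $\gamma$ is a standard Gaussian vector and $\rho>0$. Each $k_l\cdot\xi$ has variance at most $\rho^2$. Taylor's formula gives
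$$
(\hat V_J-V_J)(0,\tilde\omega)\le\frac{\rho^2}2\operatorname{Tr}\big[\Pi X(as\mathbf 1_J)\big]+LM\rho^3\le-\frac{\eta\rho^2}4n_J+LM\rho^3 .
$$
By Lemma 3, $\mathbb En_J\le4\eta^{-1}(\Delta\rho^{-2}+LM\rho)$. Letting $\rho\to0$ slowly proves (21).

### C. Expansion of the determinant

Put $\zeta=2\eta+i\eta^3$. Let $\pi$ be a uniformly random ordering of the waves, independent of everything else. Let $X_j=X_J$ for $J=\{\pi(1),\dots,\pi(j)\}$, so that $X_0=X(b)$ and $X_M=X(s)$.

At step $j$, write $l=\pi(j)$ and
$$
Y_j=X_{j-1}-b_lv_lv_l^T=X_j-s_lv_lv_l^T,\qquad\varrho_j(y)=\frac{\det(Y_j+yv_lv_l^T+\zeta)}{\det(X_{j-1}+\zeta)}\quad(y\in\mathbb R).
$$
The function $\varrho_j$ depends only on $\pi$ and on $s_{\pi(1)},\dots,s_{\pi(j-1)}$. It is affine in $y$ and equals $1$ at $y=b_l$. So (18) gives
$$
\int f_l\,\varrho_j\,dP_0=1 .
$$
We show that inserting an absolute value costs little. With $Z_j=\int f_l|\varrho_j|\,dP_0$, the claim is
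$$
\sum_j\mathbb E\ln Z_j\le8L\eta M+o(M). \tag{22}
$$

The rank-one determinant formula gives
$$
\frac{\varrho_j(y')}{\varrho_j(y)}=1+(y'-y)R_j(y),\qquad R_j(y)=v_l^T\big(Y_j+yv_lv_l^T+\zeta\big)^{-1}v_l . \tag{23}
$$
Here $|R_j|\le\eta^{-3}$. For $y,y'\in\mathcal I$, the ratio therefore has modulus at most $\Lambda=1+2L\eta^{-3}$. In particular $|\varrho_j|\le\Lambda$ on $\mathcal I$.

Call $y\in\mathcal I$ *good* if the spectral measure of $Y_j+yv_lv_l^T$ at the vector $v_l$ gives mass at most $\eta^4$ to $(-\infty,-\eta)$. For good $y$, that part of the spectrum contributes at most $\eta$ in modulus to $R_j(y)$. The rest contributes a non-negative real part and an imaginary part of modulus at most $\eta$. Thus $R_j(y)$ lies within $2\eta$ of $[0,\infty)$.

If $y\le y'$ are both good, the ratio (23) then lies within $4L\eta$ of $[1,\infty)$. Hence the cosine of the angle between $\varrho_j(y)$ and $\varrho_j(y')$ is at least $1-4L\eta$.

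Let $p_j$ be the $P_0$-measure of the values that are not good. Project the identity $\int f_l\varrho_j\,dP_0=1$ onto the direction of $\varrho_j(y)$, for one good $y$. This gives
$$
(1-4L\eta)Z_j\le1+4\Lambda p_j .
$$
If no good value exists, the same bound follows from $Z_j\le\Lambda$. In either case $\ln Z_j\le8L\eta+4\Lambda p_j$.

It remains to bound $p_j$. With probability $1-a$, independently of $\pi$ and $Y_j$, the value $s_l$ is a fresh sample. Therefore
$$
(1-a)\,\mathbb Ep_j\le\mathbb P(s_l\text{ is not good}).
$$
Given $s$ and the set $J=\{\pi(1),\dots,\pi(j)\}$, the matrix $X_j=X_J$ is fixed and $l$ is uniform in $J$. Since $\sum_lv_lv_l^T=\mathbb I$, the spectral masses below $-\eta$ at the vectors $v_l$, $l\in J$, add up to at most $n_J$. Markov's inequality gives
$$
\mathbb Ep_j\le\min\Big\{1,\ \frac{\max_J\mathbb En_J}{(1-a)\eta^4j}\Big\}.
$$
By (21), $\sum_j\mathbb Ep_j=o(M)$. This proves (22).

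### D. Comparison of entropies

Let $\mathrm{KL}(s)$ and $\mathrm{KL}(t)$ be the relative entropies of the laws of $s$ and $t$ with respect to $P_0^{\otimes M}$. Resampling preserves $P_0^{\otimes M}$, so it cannot increase relative entropy. Also $X(t)\succeq0$, because $x_*$ is a minimum. Lemma 4 therefore gives
$$
\mathrm{KL}(s)\le\mathrm{KL}(t)\le\ln\det Q+\mathbb E\ln\big|\det(X(t)+\zeta)\big| . \tag{24}
$$

For each fixed $\pi$, the function
$$
s\longmapsto\prod_j\frac{f_{\pi(j)}(s_{\pi(j)})\,|\varrho_j(s_{\pi(j)})|}{Z_j}
$$
is a probability density with respect to $P_0^{\otimes M}$, as one sees by integrating the variables in reverse order. By Gibbs' inequality, its mean logarithm under the law of $s$ is at most $\mathrm{KL}(s)$. The determinants telescope, so
$$
\sum_l\mathbb E\ln f_l(s_l)+\mathbb E\ln\left|\frac{\det(X(s)+\zeta)}{\det(X(b)+\zeta)}\right|-\sum_j\mathbb E\ln Z_j\le\mathrm{KL}(s). \tag{25}
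$$

On average, $s$ and $t$ differ in at most $(1-a)M\le\eta M$ coordinates. Each such coordinate changes $\ln f_l$ by at most $\ln4$. As in (23), it changes $\ln|\det(X(\cdot)+\zeta)|$ by at most $\ln\Lambda$. Finally, $X(b)^{-1}\preceq Q$ gives
$$
\ln|\det(X(b)+\zeta)|\le\ln\det X(b)+|\zeta|\operatorname{Tr}Q\le\ln\det X(b)+3\eta M .
$$
Combining these bounds with (22), (24) and (25), the random determinant cancels and we obtain
$$
\sum_l\mathbb E\ln f_l(t_l)\le\ln\det\Big(\mathbb I+\sum_lb_lk_lk_l^T\Big)+\eta M\big(3+8L+\ln(4\Lambda)\big)+o(M).
$$
Since $\eta\ln\Lambda\to0$ as $\eta\to0$, Lemma 7 follows from (19) and (20). ∎

### E. Location of the thresholds

*Proof of Proposition 2(i).* Suppose that $\Delta=o(M)$ and $\kappa\sigma^2>1$. By Lemma 6 we may assume that $\phi$ is regular.

Take $b=\beta c$, with $c\in[0,1]^M$ and $0<\beta\le b_0$. The matrix $T=\sum_lb_lk_lk_l^T$ satisfies
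$$
\operatorname{Tr}T=\sum_lb_l,\qquad\operatorname{Tr}T^2=|b|^2+b^TBb,\qquad\operatorname{Tr}T^3\le\beta^3\|G\|^2M .
$$
Using $\ln(1+y)\le y-y^2/2+y^3/3$ in (17), we find
$$
c^TBc\le\sigma^{-2}|c|^2+C\beta M+o(M).
$$
This holds for every sequence of vectors $c$ and for arbitrarily small $\beta$. By (5), $\kappa\le\sigma^{-2}$, a contradiction. ∎

*Proof of Proposition 3.* Appendix B gives wavevectors with bounded $\|G\|$, vanishing overlaps and $\kappa=\alpha-1$. The first statement thus follows from Proposition 2(ii).

Now let $(\alpha-1)\sigma^2>1$, and suppose that some wavevectors have $\Delta=o(M)$ along a subsequence. Again we may assume that $\phi$ is regular. Take $b_l=\beta$ for all $l$. By concavity of the logarithm, the left side of (17) is at most $N\ln(1+\beta M/N)$. Hence
$$
\alpha^{-1}\ln(1+\alpha\beta)\ge\beta-\tfrac12(1+\sigma^{-2})\beta^2-C\beta^3 .
$$
Comparing the terms of order $\beta^2$ gives $\alpha\le1+\sigma^{-2}$, a contradiction. ∎

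*Proof of Proposition 4.* For uniform wavevectors, almost surely $\|G\|$ is bounded, the overlaps vanish, and $\kappa=\alpha$ along every subsequence (Appendix B). Apply Proposition 2 conditionally on the wavevectors. It gives $\Delta/M\to0$ if $\alpha\sigma^2\le1$, and $\liminf\Delta/M>0$ otherwise. Since $0\le\Delta/M\le2\,\mathbb E\Gamma$, bounded convergence and Fatou's lemma give the claims.

Gaussian wavevectors become uniform after normalisation, and $\delta=\max_l\big||k_l|-1\big|\to0$ almost surely. At a minimiser of either landscape, the critical point equation and the bound on $\|G\|$ give $\sum_l(k_l\cdot x)^2\le C\sum_l\Gamma_l^2$. The two minima therefore differ by at most $C\delta\sum_l\Gamma_l^2$. Both are bounded in modulus by $\sum_l\Gamma_l$, so their means differ by $o(M)$. ∎

## VI. CONCLUSION

For independent stationary waves satisfying (2), the sum of the one-wave energies is a lower bound on the mean ground-state energy, for every size and every choice of unit wavevectors. The bound is attained in two different senses.

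- **Exactly**, when the landscape is almost surely convex. Apart from decoupled waves, this is the only case.
- **To leading order**, for identically distributed waves with bounded Gram matrix, vanishing overlaps and $\kappa>0$, precisely when $\kappa\sigma^2\le1$. Random isotropic wavevectors have $\kappa=\alpha$, and for $\alpha>1$ the best possible threshold corresponds to $\kappa=\alpha-1$.

We have not computed the energy beyond the threshold, nor counted critical points. Two further questions seem natural. The first is whether the superposition inequality holds for the free energy at positive temperature. The second is to find the threshold for wavevectors that have both large and small overlaps, where convexity and the AT condition should compete.

## APPENDIX A: REDUCTION TO REGULAR WAVES

We prove Lemma 6. First replace $\phi$ by $\phi\,\mathbf 1_{\{\Gamma\le L_0\}}$. Conditionally on the events $\{\Gamma_l\le L_0\}$ this removes some of the waves, so by Proposition 1 it does not increase $\Delta$. By monotone convergence, $\sigma^2>c$ still holds for large $L_0$. We may thus assume that $\Gamma$ is bounded.

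Let $\chi$ be a smooth symmetric probability density supported in $[-\delta,\delta]$, and put
$$
\psi=a\,(\chi*\hat\phi),\qquad0<a<1 .
$$
All derivatives of $\psi$ are bounded, and $1+\psi''\ge1-a$, so $\psi$ is regular. Up to an additive constant, $\psi$ is the image of $\hat\phi$ under an operator of the form (10). Equation (14) with $F=0$, together with (7), gives $\Delta(\psi)\le\Delta(\hat\phi)\le\Delta(\phi)$.

Now let $a\uparrow1$ and $\delta\downarrow0$. There are two cases.

- If $\hat\phi=\phi$ almost surely, then $\psi''(0)\to\phi''(0)$. Fatou's lemma gives $\liminf\sigma^2(\psi)\ge\sigma^2(\phi)$.
- Otherwise, by stationarity, $\hat\phi(0)<\phi(0)$ with positive probability. On this event $\frac12z^2+\hat\phi$ is affine near $0$, so $\psi''(0)\to-1$. Fatou's lemma gives $\sigma^2(\psi)\to\infty$.

In both cases $\sigma^2(\psi)>c$ eventually. ∎

## APPENDIX B: PROPERTIES OF THE PARAMETER $\kappa$

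*General facts.* The row sums of $B$ satisfy $\kappa_l\le(G^2)_{ll}\le\|G\|$. Also
$$
c^TBc\le\sum_l\kappa_lc_l^2,
$$
with equality for $c=(1,\dots,1)$. Hence the set of numbers satisfying (5) is non-empty, and it is closed because $|c|^2\le M$. The same inequality shows that if the $\kappa_l$ converge uniformly to a common limit, then $\kappa$ equals that limit along every subsequence.

For $\kappa>0$ and vectors $q$ with uniformly bounded entries, we have
$$
|Bq|\le\kappa|q|+o(\sqrt M). \tag{26}
$$
Indeed, $B$ has non-negative entries, so (5) gives $|c^TBc|\le\kappa|c|^2+o(M)$ for uniformly bounded $c$ of any sign. By polarisation,
$$
p^TBq\le\frac\kappa2\big(|p|^2+|q|^2\big)+o(M)
$$
for uniformly bounded $p$ and $q$. The choice $p=Bq/\kappa$ gives (26).

*Random wavevectors.* For independent uniform unit vectors with $M/N\to\alpha$, we use three standard concentration estimates [17, Chapters 2–4]. Almost surely,
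$$
\sup\|G\|<\infty,\qquad\max_{l\ne m}|G_{lm}|=O\big(\sqrt{\ln N/N}\big),\qquad\max_l|\kappa_l-\alpha|\to0 .
$$
The last follows from Bernstein's inequality: given $k_l$, the variables $N(k_l\cdot k_m)^2$, $m\ne l$, are independent and uniformly subexponential, with mean $1$.

*Nearly tight frames.* Let $\alpha>1$, and let $\Pi$ be the projection onto a uniformly random $N$-dimensional subspace of $\mathbb R^M$. For each unit vector $e$, the quantity $e^T\Pi e$ concentrates exponentially around $N/M$ [17, Section 5.3]. By polarisation and a union bound, we can choose a sequence of projections with
$$
\max_{l,m}\big|\Pi_{lm}-\delta_{lm}/\alpha\big|\to0 .
$$
Then $G_{lm}=\Pi_{lm}/\sqrt{\Pi_{ll}\Pi_{mm}}$ is the Gram matrix of $M$ unit vectors in $\mathbb R^N$. It has bounded norm and vanishing off-diagonal entries. Since $\sum_{m\ne l}\Pi_{lm}^2=\Pi_{ll}(1-\Pi_{ll})$, we get $\kappa_l\to\alpha-1$ uniformly. This is the smallest mean value allowed by Welch's bound [18].
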